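# Simpler Proofs for Approximating Weighted Sums with Exponentially Many Terms

Claude

*Autonomous unpublished manuscript*

**Abstract**

Chawla, Li and Scott gave a Markov chain Monte Carlo algorithm for estimating the exponentially long weighted sums that arise in Winnow and Weighted Majority. Their main result consists of an accuracy theorem for the estimator and a mixing time theorem for the chain. We give short, self-contained proofs of both. The accuracy theorem follows from Markov's inequality and one recurrence, obtained by redrawing a single sample. This replaces the separate analyses of bias, variance and median amplification in the standard proof, and shows that no median is needed. The mixing theorem follows by bounding the probability that a random path visits a state. This replaces the calculation of edge loads, and shows that one of the theorem's two hypotheses can be dropped.

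**Keywords:** Markov chain Monte Carlo, product estimator, size bias, mixing time, Winnow

## 1 Introduction

Winnow [11] and Weighted Majority [12] make few mistakes even when they have exponentially many inputs. Each of their predictions, however, depends on a weighted sum $W$ over all of those inputs. Chawla, Li and Scott [3] estimate $W$ by writing it as a telescoping product and replacing each ratio by a sample mean. The samples come from a Metropolis chain on the inputs.

Two theorems support this method. The accuracy theorem [3, Theorem 2] says how many samples are needed and how close to stationary they must be. The mixing theorem [3, Theorem 5] says how long to run the chain, in terms of two parameters $g$ and $h$. Together they give a *fully polynomial randomized approximation scheme* (FPRAS) when the parameters are polynomially bounded [3, Corollary 6].

We prove the accuracy theorem with its original constants. The idea is that a sample mean $X$ barely depends on any one of its samples, so that
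$$\mathrm E[X^{s+1}]\approx\mu\,\mathrm E[X^s],$$
where $\mu$ is the quantity being estimated. This holds for negative as well as positive $s$. Moments of independent factors multiply, so both tails of the product are controlled at once.

We prove the mixing theorem without the hypothesis involving $h$. A random path can step from one state to another only if it visits both. The probability of that step is therefore at most the minimum of two visiting probabilities, and a minimum of the same form appears in the Metropolis rule.

The proofs use only Markov's inequality, the Cauchy–Schwarz inequality and the diagonalization of symmetric matrices. Section 2 reviews the earlier proofs and the ideas we borrow. Section 3 describes the algorithm and proves both theorems. Section 4 gives an application and compares the proofs, and Section 5 concludes.

## 2 Related work

### 2.1 Products of sample means

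The standard analysis of a product of sample means is the second moment argument of Dyer and Frieze [6]; see also Štefankovič, Vempala and Vigoda [16, Section 2]. With inexact samples, one bounds the bias of the product, bounds its relative variance, applies Chebyshev's inequality, and combines the two errors. Confidence is then raised by taking a median of independent runs [10]. This is the route of Jerrum and Sinclair [9], of Jerrum [8, Proposition 3.4], and of [3]. It is the simplest earlier proof that we know. Tao and Scott [17] later reduced the number of simulations used by the algorithm of [3] and tested other samplers.

Exponential tail bounds for such products are known in the much more general setting of interacting particles. The bound stated by Del Moral, Hu and Wu [4, Section 1.4.2] calls for a number of samples per factor that is quadratic in the number of factors. The theorem considered here needs a linear number.

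### 2.2 Size bias

Our recurrence is an instance of size biasing. Size biasing shifts a variable's moments by one, and a sum of independent copies is size biased by changing one summand. Both facts are surveyed by Arratia, Goldstein and Kochman [2, Section 2]. Ghosh and Goldstein [7] introduced the use of bounded size-bias couplings to prove concentration, and Arratia and Baxendale [1] simplified this with a recurrence on tail probabilities. We apply the idea to positive and negative integer moments, which suit a product.

### 2.3 Mixing times

The mixing proof in [3] encodes the canonical paths through each edge as in [9], bounds the edge's load, and invokes a theorem of Sinclair [15]. That theorem builds on work of Diaconis and Stroock [5], and a self-contained treatment appears in [8, Chapter 5]. We keep the same left-to-right paths, the classical use of Cauchy–Schwarz along a path, and the usual passage from eigenvalues to variation distance. Our change is to measure the load on states. Vertex congestion has been used for other mixing bounds, for example by Montenegro [14].

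## 3 The general algorithm and Markov chain

Fix the current example $\vec x$. Each state $\vec p$ of a finite set $\Omega$ has a value $p(\vec x)\ge0$, and these values are not all zero. At learning rate $\alpha$, the state also has a weight $w_{\alpha,\vec p}>0$. Put
$$W(\alpha)=\sum_{\vec p\in\Omega}p(\vec x)\,w_{\alpha,\vec p},\qquad \pi_\alpha(\vec p)=\frac{p(\vec x)\,w_{\alpha,\vec p}}{W(\alpha)}.$$

The algorithm of [3] uses rates $\alpha_1,\dots,\alpha_r=\alpha$, where $W(\alpha_1)$ is known exactly. For $2\le i\le r$, let $f_i(\vec p)=w_{\alpha_{i-1},\vec p}/w_{\alpha_i,\vec p}$. Its mean under $\pi_{\alpha_i}$ is $\mu_i=W(\alpha_{i-1})/W(\alpha_i)$. The algorithm draws $S$ samples from an approximation $\hat\pi_{\alpha_i}$ to $\pi_{\alpha_i}$ and computes the average $X_i$ of $f_i$ over them. All samples are independent. The output is $\hat W(\alpha)=W(\alpha_1)/\prod_{i=2}^rX_i$, so its error is measured by
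$$R=\frac{W(\alpha)}{\hat W(\alpha)}=\prod_{i=2}^r\frac{X_i}{\mu_i}.\tag{1}$$

We write $\|\hat\pi-\pi\|_{\rm TV}=\max_{A\subseteq\Omega}|\hat\pi(A)-\pi(A)|$ for variation distance. As in the proof in [3], the relative error $\epsilon$ lies in $(0,1]$.

**Theorem 1** *Let $L\ge1$. Suppose that $0<a\le f_i\le b$ and $\|\hat\pi_{\alpha_i}-\pi_{\alpha_i}\|_{\rm TV}\le\epsilon a/(5br)$ for all $i$, and that $S\ge130\,L\,rb/(a\epsilon^2)$. Then*
$$\Pr\left[(1-\epsilon)W(\alpha)\le\hat W(\alpha)\le(1+\epsilon)W(\alpha)\right]\ge1-4^{-L}.$$

**Proof:** Let $t=\lceil12L/\epsilon\rceil\le13L/\epsilon$. Write $e^{\pm c}$ for a factor in $[e^{-c},e^c]$, and note that $y/y'=e^{\pm|y-y'|/a}$ whenever $y,y'\ge a$.

Fix $i$ and drop it from the notation, so that $X=(F_1+\dots+F_S)/S$ with the $F_j$ independent and identically distributed in $[a,b]$. Let $X'$ be the same average with $F_1$ redrawn. Then $X'$ is distributed as $X$ and is independent of $F_1$. We have $|X-X'|\le b/S\le\epsilon a/(10rt)$ and $|\mathrm E[F_1]-\mu|\le b\,\|\hat\pi-\pi\|_{\rm TV}\le\epsilon a/(5r)$. Hence, for $|s|\le t$,
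$$\mathrm E[X^{s+1}]=\mathrm E[F_1X^s]=e^{\pm0.1\epsilon/r}\,\mathrm E[F_1(X')^s]=e^{\pm0.3\epsilon/r}\,\mu\,\mathrm E[X^s].\tag{2}$$
The first equality holds by symmetry among the samples. The second uses the bound on $|X-X'|$. The third uses independence and the bound on $|\mathrm E[F_1]-\mu|$.

Starting from $\mathrm E[X^0]=1$, apply (2) $t$ times upward and $t$ times downward. This shows that $\mathrm E[(X/\mu)^t]$ and $\mathrm E[(X/\mu)^{-t}]$ are both at most $e^{0.3\epsilon t/r}$. The factors in (1) are independent, so Markov's inequality gives
$$\Pr\left[\,|\ln R|>\epsilon/2\,\right]\le e^{-0.5\epsilon t}\,\mathrm E[R^t+R^{-t}]\le2e^{-0.2\epsilon t}\le2e^{-2.4L}\le4^{-L}.$$
Finally, $1-\epsilon\le e^{-\epsilon/2}$ and $e^{\epsilon/2}\le1+\epsilon$. □

Taking $L=1$ gives the first assertion of [3, Theorem 2], with the same sample size, variation distance and success probability $3/4$. Taking $L=\max\{1,\log_4(1/\delta)\}$ gives its second assertion: success probability $1-\delta$, using $O(\log(1/\delta))$ times as many samples of the same quality.

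We turn to the chain that supplies the samples. As in [3, Theorem 5], let $\Omega=\{0,\dots,k\}^n$ and let $\pi=\pi_\alpha$ be positive on $\Omega$. Two states are *neighbors* if they differ in exactly one position. The lazy Metropolis chain $\mathcal M$ [13] does nothing with probability $1/2$. Otherwise it picks one of the $kn$ neighbors $\vec q$ of its current state $\vec p$ uniformly, and moves there with probability $\min\{1,\pi(\vec q)/\pi(\vec p)\}$. For neighbors, its transition matrix $P$ therefore satisfies
$$\pi(\vec p)\,P(\vec p,\vec q)=\frac{\min\{\pi(\vec p),\pi(\vec q)\}}{2kn}.\tag{3}$$
The right side is symmetric, so $\pi$ is stationary and $P$ is self-adjoint for the inner product $\langle u,v\rangle=\sum_{\vec p}\pi(\vec p)u(\vec p)v(\vec p)$. We write $\|u\|$ for the associated norm.

For $0\le j\le n$, define the *hybrid* $[\vec p,\vec q]_j=(p_1,\dots,p_j,q_{j+1},\dots,q_n)$.

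**Theorem 2** *Suppose that, for all $\vec p,\vec q\in\Omega$ and $0\le j\le n$,*
$$\pi(\vec p)\,\pi(\vec q)\le g\,\pi([\vec p,\vec q]_j)\,\pi([\vec q,\vec p]_j).\tag{4}$$
*Let $0<\epsilon'\le1$. If $\mathcal M$ starts at any state $\vec p$ and runs for*
$$T\ge2kn^2g\left(\frac12\ln\frac1{\pi(\vec p)}+\ln\frac1{\epsilon'}\right)$$
*steps, then its distribution is within variation distance $\epsilon'$ of $\pi$.*

**Proof:** Draw $U$ and $V$ independently from $\pi$, and let $Z_j=[U,V]_j$. Thus $Z_0=V$ and $Z_n=U$. The two hybrids $[U,V]_j$ and $[V,U]_j$ determine $U$ and $V$, so by (4) they equal $\vec p$ and $\vec q$ with probability at most $g\,\pi(\vec p)\pi(\vec q)$. Summing over $\vec q$ gives $\Pr[Z_j=\vec p]\le g\,\pi(\vec p)$. Hence, for neighbors $\vec p$ and $\vec q$,
$$\Pr[Z_{j-1}=\vec p,\ Z_j=\vec q]\le g\min\{\pi(\vec p),\pi(\vec q)\}=2kng\,\pi(\vec p)P(\vec p,\vec q).\tag{5}$$
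The left side is zero unless $j$ is the position at which they differ. So for any function $u$ with mean zero under $\pi$, Cauchy–Schwarz and (5) give
$$\begin{aligned}
2\|u\|^2=\mathrm E\left[(u(Z_0)-u(Z_n))^2\right]&\le n\sum_{j=1}^n\mathrm E\left[(u(Z_{j-1})-u(Z_j))^2\right]\\
&\le2kn^2g\sum_{\vec p,\vec q}\pi(\vec p)P(\vec p,\vec q)\,(u(\vec p)-u(\vec q))^2\\
&=4kn^2g\,\langle u,u-Pu\rangle.
\end{aligned}$$
The eigenvalues of $P$ on the invariant subspace of mean-zero functions are thus at most $1-1/(2kn^2g)$. They are nonnegative because $2P-I$ is a stochastic matrix. For $A\subseteq\Omega$, take $u=\mathbf 1_A-\pi(A)$, which has mean zero and norm at most 1. Then
$$|P^T(\vec p,A)-\pi(A)|=|(P^Tu)(\vec p)|\le\frac{\|P^Tu\|}{\sqrt{\pi(\vec p)}}\le\frac{e^{-T/(2kn^2g)}}{\sqrt{\pi(\vec p)}}\le\epsilon'.\qquad\square$$

Condition (4) is the first hypothesis of [3, Theorem 5]. If $e$ is the $j$th edge of the canonical path from $\vec p$ to $\vec q$, the states called $\vec\eta_e(\vec p,\vec q)$ and $\vec a'$ there are $[\vec p,\vec q]_j$ and $[\vec q,\vec p]_j$. The case $j=0$ of (4) is identical to the case $j=n$.

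The second hypothesis in [3] is that the probabilities of neighbors differ by a factor of at most $h\ge1$. The simulation length proved there is
$$2kn^2g\,h\left(\ln\frac1{\pi(\vec p)}+\ln\frac1{\epsilon'}\right),$$
which is at least the length that Theorem 2 requires.

**Remark.** The statement in [3] prints $W(\alpha)/w_{\alpha,\vec p}$ where its proof gives $1/\pi(\vec p)=W(\alpha)/(p(\vec x)w_{\alpha,\vec p})$. The two agree when $p(\vec x)=1$, but in general the factor $p(\vec x)$ must be restored. For example, take $n=k=1$, both weights equal to 1, both values equal to $1/8$, and $\epsilon'=1/4$. The printed length is then 0, while the distance at time 0 is $1/2$.

Combining the two theorems gives [3, Corollary 6] with no condition on $h$.

**Corollary 3** *Suppose that $0<a\le f_i\le b$ and that $\pi_{\alpha_i}$ satisfies (4), for all $i$. Suppose also that each simulation starts at a state of stationary probability at least $\pi_*$. Then for $0<\delta\le1/4$, the algorithm achieves relative error $\epsilon$ with probability at least $1-\delta$ using*
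$$O\left(\frac{r^2b\,kn^2g}{a\epsilon^2}\,\ln\frac1\delta\,\ln\frac{5rb}{a\epsilon\pi_*}\right)$$
*transitions. In particular, it is an FPRAS when $g$, $k$, $r$, $b/a$ and $\ln(1/\pi_*)$ are polynomially bounded and the values, weights and $W(\alpha_1)$ are computable in polynomial time.*

**Proof:** Apply Theorem 2 with $\epsilon'=\epsilon a/(5br)$ and Theorem 1 with $L=\log_4(1/\delta)$. The algorithm makes $(r-1)ST$ transitions. □

## 4 An example application

### 4.1 Learning DNF formulas

The linear version of Winnow in [3, Section 4.1.1.3] illustrates the effect of removing $h$. A term is a vector $\vec p\in\{0,\dots,k\}^n$. Its value on an example $\vec y\in\{1,\dots,k\}^n$ is $p(\vec y)=(1+m)/(n+1)$, where $m$ counts the positions $j$ with $p_j\in\{0,y_j\}$. Let $M$ be the list of examples misclassified so far, with labels $\ell_{\vec y}\in\{-1,+1\}$. For $\alpha\ge1$, the term's weight is $\alpha^{z_{\vec p}}$, where $z_{\vec p}=\sum_{\vec y\in M}\ell_{\vec y}\,p(\vec y)$.

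**Corollary 4** *For these values and weights, and from any starting state, $\mathcal M$ is within variation distance $\epsilon'$ of $\pi_\alpha$ once*
$$T\ge kn^2(n+1)\bigl(n\ln(k+1)+\ln(n+1)+2|M|\ln\alpha+2\ln(1/\epsilon')\bigr).$$

**Proof:** Replacing $\vec p$ and $\vec q$ by their two hybrids preserves $p(\vec y)+q(\vec y)$ for every $\vec y$. As observed in [3], it therefore preserves the product of their weights. Two numbers in $[1/(n+1),1]$ with average $c$ have product between $c/(n+1)$ and $c$, so (4) holds with $g=n+1$. Since $|z_{\vec p}|\le|M|$, we also have $1/\pi_\alpha(\vec p)\le(n+1)(k+1)^n\alpha^{2|M|}$. Now apply Theorem 2. □

The corresponding bound in [3, Corollary 17] contains the factor $\alpha^{|M|/(n+1)}$, whereas this one is linear in $|M|$. The example is meant only to illustrate the mixing bound. These weights factor over the positions, so this particular sum can also be computed exactly.

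### 4.2 Discussion

The standard proof of the full accuracy theorem needs three estimates: one for the bias of the product, one for its variance, and a binomial tail bound for the median. Recurrence (2) does the work of all three. The bias enters as one factor in the recurrence, and higher confidence comes from running the recurrence further. The argument relies on the pointwise bounds $a\le f_i\le b$, which the theorem assumes. When only a variance bound is available, the method of Dyer and Frieze remains the appropriate one.

The proof of the mixing theorem is closer to its predecessors, and the simplification lies in (5). The calculation in [3] bounds the load on an edge through one endpoint, and then pays a factor $h$ to compare that endpoint with the other. A bound on states applies to both endpoints, so no comparison is needed. The rest of our proof supplies the part of Sinclair's theorem that [3] cites.

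## 5 Conclusions and future work

Both general guarantees of Chawla, Li and Scott have short direct proofs. These proofs show that the estimator reaches any desired confidence without a median, and that the chain mixes rapidly without a bound on the ratios of neighboring probabilities.

Theorem 1 holds on any finite state space. Theorem 2, like the original, requires every hybrid to be a state. It therefore does not address the question raised in [3] of non-uniform distributions on truncated hypercubes. By (5), it would suffice there to find short random paths between two independent stationary samples that visit each state with probability at most a polynomial multiple of its stationary probability.

## References

[1] R. Arratia and P. Baxendale. Bounded size bias coupling: a Gamma function bound, and universal Dickman-function behavior. *Probability Theory and Related Fields*, 162:411–429, 2015. arXiv:1306.0157.

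[2] R. Arratia, L. Goldstein, and F. Kochman. Size bias for one and all. *Probability Surveys*, 16:1–61, 2019. arXiv:1308.2729.

[3] D. Chawla, L. Li, and S. Scott. On approximating weighted sums with exponentially many terms. Technical Report TR-UNL-CSE-2003-1, University of Nebraska, 2003.

[4] P. Del Moral, P. Hu, and L. Wu. On the concentration properties of interacting particle processes. INRIA Research Report 7677, 2011. arXiv:1107.1948.

[5] P. Diaconis and D. Stroock. Geometric bounds for eigenvalues of Markov chains. *Annals of Applied Probability*, 1:36–61, 1991.

[6] M. Dyer and A. Frieze. Computing the volume of convex bodies: a case where randomness provably helps. In *Probabilistic Combinatorics and Its Applications*, pages 123–169. American Mathematical Society, 1991.

[7] S. Ghosh and L. Goldstein. Concentration of measures via size-biased couplings. *Probability Theory and Related Fields*, 149:271–278, 2011.

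[8] M. Jerrum. *Counting, Sampling and Integrating: Algorithms and Complexity*. Birkhäuser, 2003.

[9] M. Jerrum and A. Sinclair. The Markov chain Monte Carlo method: an approach to approximate counting and integration. In D. Hochbaum, editor, *Approximation Algorithms for NP-Hard Problems*, pages 482–520. PWS, 1996.

[10] M. Jerrum, L. Valiant, and V. Vazirani. Random generation of combinatorial structures from a uniform distribution. *Theoretical Computer Science*, 43:169–188, 1986.

[11] N. Littlestone. Learning quickly when irrelevant attributes abound: a new linear-threshold algorithm. *Machine Learning*, 2:285–318, 1988.

[12] N. Littlestone and M. K. Warmuth. The weighted majority algorithm. *Information and Computation*, 108:212–261, 1994.

[13] N. Metropolis, A. W. Rosenbluth, M. N. Rosenbluth, A. H. Teller, and E. Teller. Equation of state calculations by fast computing machines. *Journal of Chemical Physics*, 21:1087–1092, 1953.

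[14] R. Montenegro. Intersection conductance and canonical alternating paths: methods for general finite Markov chains. arXiv:math/0611585, 2006.

[15] A. Sinclair. Improved bounds for mixing rates of Markov chains and multicommodity flow. *Combinatorics, Probability and Computing*, 1:351–370, 1992.

[16] D. Štefankovič, S. Vempala, and E. Vigoda. Adaptive simulated annealing: a near-optimal connection between sampling and counting. *Journal of the ACM*, 56(3), 2009. arXiv:cs/0612058.

[17] Q. Tao and S. Scott. Improved MCMC sampling methods for estimating weighted sums in Winnow with application to DNF learning. *Machine Learning*, 73, 2008.
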